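# Order-Optimal Global Convergence in Evolution Strategies with Self-Adaptation on Nondegenerate Measurable Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Greenwood and Zhu proved that a self-adapted evolution strategy (ES) finds the global minimum of a measurable function on a bounded set, provided near-optimal points have positive measure. Their accuracy is fixed in advance, and they obtain no rate. We give a different self-adaptation rule that converges under the same conditions with no preset accuracy. Suppose also that the function is nondegenerate: for every small $r$, some sublevel set has diameter at most $r$ and measure at least a constant times $r^N$, where $N$ is the dimension. Then the best of the first $t$ offspring is almost surely within $\exp(-\Omega(t/\log t))$ of the minimizer. We prove that no black-box algorithm has a better order on this class, so linear convergence cannot be guaranteed there. The rule also attains the optimal dependence on the unknown nondegeneracy constant, up to a factor determined by the dimension and the mutation distribution. No strictly elitist (1+1)-ES with a fixed schedule of independent symmetric mutations does so. The upper bounds hold for a (1+1)-ES and for a (1,λ)-ES with adapted λ.

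**Keywords**

Convergence rate, evolution strategies, global optimization, lower bounds, self-adaptation

## 1 Introduction

Step-size adaptation makes an ES fast, but it can also trap the search. Rudolph (1999) showed that the 1/5-success rule may miss the global minimum forever. Greenwood and Zhu (2001) modified the rule and proved convergence with probability one for a very broad class of measurable functions. Their algorithm accepts only improvements larger than a preset $\varepsilon>0$, and their theorem does not bound the search time.

Later work on the 1/5-success rule gives convergence to critical points (Glasmachers, 2020). It also gives linear rates for strongly convex and related functions (Akimoto et al., 2022; Morinaga et al., 2022; He, 2026). These rates do not describe escape from local minima.

The closest global results come from the theory of random search. Nekrutkin and Tikhomirov (1993) studied nondegenerate functions, whose small sublevel sets fill a fixed fraction of a ball. For these, a suitably tuned schedule of step sizes reaches distance $\varepsilon$ from the optimum in $O(\log\frac1\varepsilon\log\log\frac1\varepsilon)$ evaluations; see also Zhigljavsky and Žilinskas (2008). Tikhomirov (2011) proved a lower bound of order $\log\frac1\varepsilon$ for symmetric Markov searches. To our knowledge, it has remained open whether the extra factor is necessary.

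In this paper we show that it is necessary, and that self-adaptation removes the need for tuning. We measure degeneracy by a *sparsity* $\rho$, defined in Section 3, and let $h$ be the number of times the distance to the optimum is to be halved. With the dimension, mutation distribution and confidence level fixed, our results are as follows.

1. A new rule converges under the conditions of Greenwood and Zhu with no acceptance threshold. On nondegenerate functions it needs $O(\rho h\log(\rho h))$ evaluations, without knowing $\rho$ or $h$ (Theorems 1 and 2).
2. For all sufficiently large $\rho$ and $h\ge C\log^2\rho$, every algorithm needs $\Omega(\rho h\log h)$ evaluations on some such function. This holds even if it knows $\rho$ and uses function values (Theorem 3). The bounds match when $\rho$ is at most a fixed power of $h$.
3. A strictly elitist (1+1)-ES with a fixed schedule of independent symmetric mutations cannot attain the optimal rate for all $\rho$ at once (Theorem 4).

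We first review the algorithms involved.

## 2 Background

An ES minimizes $f$ over $E\subset\mathbb R^N$ by mutating a parent $x$ into an offspring

$$x'=x+\sigma Z. \tag{1}$$

Each mutation uses an independent copy of $Z$ and is called a *trial*. In the (1+1)-ES the offspring replaces the parent if $f(x')<f(x)$; we call this *strictly elitist* selection. In the (1,λ)-ES the best of λ offspring replaces the parent. Offspring outside $E$ count as trials but are discarded, and the parent is kept if no offspring remains.

We assume that $Z$ has a density that is at least $\gamma>0$ on the unit ball. Normal and Cauchy mutations both qualify. Write $m$ for Lebesgue measure. If every point of a measurable set $A$ is within distance $\sigma$ of $x$, then

$$\text{Prob}\{x'\in A\}\ge\gamma\, m(A)/\sigma^N. \tag{2}$$

The 1/5-success rule (Rechenberg, 1973) reduces $\sigma$ when few trials in a window succeed. Greenwood and Zhu double $\sigma$, up to the diameter of $E$, when the success rate falls below $1/20$. We retain their cap on $\sigma$ and their idea of returning to it. The quantity we adapt is the *length of the window*.

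Several other ingredients have precedents. Shrinking $\sigma$ geometrically and following the search through nested sublevel sets, as in Lemma 1, is the method of Nekrutkin and Tikhomirov. Dividing a budget among guesses of an unknown parameter follows Luby et al. (1993) and Bartlett et al. (2019). Auger and Hansen (2005) double the population at each restart. Selecting a parameter by a consistency test is in the spirit of Lepskii (1991). Our main new step is Lemma 2, which bounds the probability of an *undetected* failure independently of $h$.

Tree-search methods offer a useful comparison. With boundedly many near-optimal cells at each scale, they converge linearly when the smoothness is known (Munos, 2011). They achieve error $\exp(-\Omega(t/\log t))$ when it is unknown (Bartlett et al., 2019). These results need a bound on $f$ at *every* point of the cells containing the optimum. We assume only bounds on diameter and measure, and Theorem 3 shows that this changes the optimal rate.

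Below, $\log$ is the natural logarithm.

## 3 The Window-Doubling Rule and its Convergence

We treat the elitist strategy first and then transfer the proof to the non-elitist one.

### 3.1 The Elitist (1+1)-ES

Let $E\subset\mathbb R^N$ have finite diameter $D>0$, and let the initial parent be any point of $E$. We use the conditions of Greenwood and Zhu:

($i$) $E$ is Lebesgue measurable;

($ii$) $f:E\to\mathbb R$ is measurable;

($iii$) $f$ attains its minimum $f^*$;

($iv$) $m(\{f\le f^*+a\})>0$ for every $a>0$.

Let $v_t$ be the best value seen after $t$ trials, and put

$$\Delta_t=\operatorname{diam}\{z\in E\mid f(z)\le v_t\}.$$

This bounds the distance from the best point found to every global minimizer.

Call $S\subset E$ a *sublevel set* if $x\in S$, $z\in E$ and $f(z)\le f(x)$ imply $z\in S$. Put $r_i=D2^{-i}$. A *ladder of depth $h\ge1$ and sparsity $\rho$* is a chain of sublevel sets $E=S_0\supset S_1\supset\dots\supset S_h$ with

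$$\operatorname{diam}S_i\le r_i,\qquad m(S_i)\ge r_i^N/\rho\qquad(1\le i\le h). \tag{3}$$

We call $f$ *nondegenerate with sparsity $\rho$* if there is an infinite chain of this kind. Three remarks explain the definition.

1. It is unaffected by strictly increasing transformations of $f$.
2. The sets $S_i$ may be disconnected and may have empty interior. Thus $f$ may be discontinuous and have infinitely many local minima.
3. Nondegeneracy forces the global minimizer to be unique. Section 5 gives a weaker bound that allows several minimizers.

A *sweep with window $n$* starts from the current parent and runs through *blocks* $i=1,2,\dots$. Block $i$ consists of $n$ trials with

$$\sigma_i=\min(13r_i,D).$$

Let $a_i$ be the parent at the start of block $i$. The sweep raises an *alarm* if a selection in that block puts the parent farther than $2r_i$ from $a_i$. Such a move indicates that $\sigma$ has been reduced too quickly. Figure 1 gives the complete rule, which uses only comparisons and the movement of the parent.

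> For epochs $\ell=1,2,\dots$:
>
> 1. *Survey.* For each $k=0,\dots,\ell-1$, run a sweep with window $2^k$ for
> $$H(\ell,k)=\left\lceil\frac{2^{\ell-k}}{\min\{\ell,\ (k+1)^2,\ (\ell-k)^2\}}\right\rceil$$
> blocks. Record alarms, but do not stop for them.
> 2. Let $n$ be twice the largest window that raised an alarm in this survey, or $1$ if none did.
> 3. *Descent.* Run a sweep with window $n$. At each alarm, double $n$ and start a new sweep, which resets $\sigma$ to $D$. End the epoch when the descent has used $2^\ell$ trials.

Figure 1: The window-doubling rule.

**Theorem 1** *Let $(f,E)$ satisfy (i)–(iv), and run the (1+1)-ES with the rule in Figure 1.*

*(a) For every $y$ and every $t\ge28$,*

$$\text{Prob}\{v_t>y\}\le\exp\left(-\frac{\gamma\,m(\{f\le y\})\,t}{56D^N}\right).$$

*In particular, $v_t\to f^*$ with probability one.*

*(b) Suppose there is a ladder of depth $h$ and sparsity $\rho$. Let $0<\delta<1$ and $u=13^N\rho\gamma^{-1}\log(4/\delta)$. With probability at least $1-\delta$, the best point found lies in $S_h$, and hence $\Delta_t\le r_h$, once*

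$$t\ge C\,u\,h\,\min\{\log(2uh),\ \log^2(2h)\}.$$

*Here $C$ is an absolute constant.*

*(c) If $f$ is nondegenerate with sparsity $\rho$, then with probability one*

$$\liminf_{t\to\infty}\frac{\log t}{t}\log\frac1{\Delta_t}\ \ge\ \frac{\gamma}{240\cdot13^N\rho}.$$

The proof uses three lemmas. Fix a ladder of depth $h$ and put $s=\gamma/(13^N\rho)$. By (2) and (3), whenever the parent is within $\sigma_i$ of every point of $S_i$, a trial in block $i$ satisfies

$$\text{Prob}\{x'\in S_i\mid\text{the past}\}\ge s. \tag{4}$$

This always applies for $i=1$, so $s\le1$. Note also that if a trial falls in a sublevel set, then the selected parent lies in that set.

A sweep is *unlucky* if, for some $i\le h$, it completes block $i$ and no trial of that block falls in $S_i$. It is *deceived* if it completes its first $h$ blocks with no alarm and no trial in $S_h$. Lemmas 1 and 2 hold conditionally on the history before the sweep.

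**Lemma 1** *A sweep with window $n$ is unlucky with probability at most $he^{-sn}$. If it is not unlucky, it raises no alarm before $S_h$ is reached.*

*Proof.* Let $i\le h$, and suppose each block $j<i$ contained a trial in $S_j$. Then $a_i\in S_{i-1}$, and the parent remains in $S_{i-1}$ throughout block $i$. This set contains $S_i$ and has diameter at most $2r_i\le\sigma_i$. Hence block $i$ raises no alarm, and (4) applies to all its trials. The block is completed without a trial in $S_i$ with probability at most $e^{-sn}$. Summing over $i$ proves the bound. If the sweep is not unlucky, an alarm can occur only after block $h$, which contains a trial in $S_h$. □

**Lemma 2** *A sweep with window $n$ is deceived with probability at most $e^{-sn}$.*

*Proof.* Fix $x^*\in S_h$. Let $I$ be the first $i\le h$ with $\|a_i-x^*\|>3r_i$, or $I=h$ if there is none. Whether $I=i$ is known when block $i$ begins.

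Suppose the sweep arrives at block $I$ without an alarm. Then

$$\|a_I-x^*\|\le10r_I.$$

For $I=1$ this follows from $D=2r_1$. For $I>1$, we have $\|a_{I-1}-x^*\|\le3r_{I-1}$ and $\|a_I-a_{I-1}\|\le2r_{I-1}$, and $5r_{I-1}=10r_I$.

Until block $I$ raises an alarm, its parent is therefore within $12r_I$ of $x^*$. Since $x^*\in S_I$, the parent is within $\min(13r_I,D)$ of every point of $S_I$. By (4), block $I$ is completed with neither an alarm nor a trial in $S_I$ with probability at most $e^{-sn}$.

It remains to see that a trial of this block in $S_I$ prevents deception. For $I=h$ this is the definition. For $I<h$, the selected parent lies in $S_I$, so it is within $r_I$ of $x^*$. It is then farther than $2r_I$ from $a_I$, and an alarm is raised. □

**Lemma 3** *If $0\le k<\ell$ and $H(\ell,k)\ge h$, then the probability that $S_h$ has not been reached by the end of epoch $\ell$ is at most*

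$$2e^{-s2^k}+3h\,e^{-s2^\ell/(4h)}. \tag{5}$$

*Proof.* We may assume (5) is less than one, which gives $2^\ell>4h$. Let $n_*$ be the power of two in $(2^\ell/(4h),\,2^\ell/(2h)]$. Then $q=e^{-s2^k}<1/2$ and $q_*=e^{-sn_*}<1/3$.

Each window occurs at most once in the survey and at most once in the descent. Consider two events.

- The survey sweep with window $2^k$, or a descent sweep with a larger window, is deceived. By Lemma 2 this has probability at most $q+q^2+q^4+\dots\le2q$.
- A survey sweep with window at least $n_*$, or the descent sweep with window $n_*$, is unlucky. By Lemma 1 this has probability at most $hq_*/(1-q_*)+hq_*\le3hq_*$.

Suppose neither event occurs and $S_h$ is not reached. The survey sweep with window $2^k$ has at least $h$ blocks, so it raises an alarm. No survey sweep with window at least $n_*$ does. The descent therefore starts with a window in $(2^k,n_*]$.

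The first $h$ blocks of all descent sweeps with windows at most $n_*$ need fewer than $2hn_*\le2^\ell$ trials in total. None of these sweeps is deceived, so each in turn raises an alarm within $h$ blocks, before the budget runs out. In particular, the window reaches $n_*$, and that sweep raises an alarm. This contradicts Lemma 1. □

*Proof of Theorem 1.* The survey in epoch $\ell$ uses at most

$$\sum_{k=0}^{\ell-1}\left[2^\ell\left(\frac1\ell+\frac1{(k+1)^2}+\frac1{(\ell-k)^2}\right)+2^k\right]<6\cdot2^\ell$$

trials. The first $\ell$ epochs therefore use fewer than $14\cdot2^\ell$. For $t\ge28$, the first $t$ trials thus contain a complete epoch $\ell$ with

$$t/28<2^\ell\le t/14. \tag{6}$$

(a) The survey sweep with $k=\ell-1$ begins with $2^{\ell-1}>t/56$ trials at $\sigma=D$. Apply (2) to $A=\{f\le y\}$. Convergence follows from ($iv$) and the monotonicity of $v_t$.

(b) Since $u=s^{-1}\log(4/\delta)>1$, we can choose $k\ge0$ with $u\le2^k<2u$. The first term of (5) is then at most $\delta/2$. Since $\log(6h/\delta)\le3\log(2h)\log(4/\delta)$, the second is at most $\delta/2$ when $2^\ell\ge12uh\log(2h)$.

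For $\ell>k$, the requirement $H(\ell,k)\ge h$ follows from either of

$$2^\ell/\ell\ge2uh,\qquad 2^{\ell-k}/(\ell-k)^2\ge h.$$

For a sufficiently large absolute constant $C'$, the first holds when $2^\ell\ge C'uh\log(2uh)$, and the second when $2^\ell\ge C'uh\log^2(2h)$. Each of these conditions also gives $\ell>k$ and $2^\ell\ge12uh\log(2h)$. Now use (6) and Lemma 3.

(c) For large $\ell$, put $h_\ell=\lfloor s2^\ell/(4\ell)\rfloor$ and choose $k$ with $\sqrt\ell\le2^k<2\sqrt\ell$. Then $k<\ell$ and

$$H(\ell,k)\ge\frac{2^\ell}{2\sqrt\ell\,(k+1)^2}\ge h_\ell.$$

With $h=h_\ell$, the bound (5) is at most $2e^{-s\sqrt\ell}+3(2/e)^\ell$, which is summable. By the Borel–Cantelli lemma, almost surely $S_{h_\ell}$ is reached by the end of epoch $\ell$ for all large $\ell$. By (6), $h_\ell\ge st/(112\log_2t)-1$. The claim follows because $\Delta_t\le D2^{-h_\ell}$ and $(\log2)^2/112>1/240$. □

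Part (a) gives the conclusion of Greenwood and Zhu for every accuracy in a single run. Parts (b) and (c) rest on the difference between Lemmas 1 and 2. A window of order $\rho\log h$ suffices to *pass* $h$ levels, while a window of order $\rho$ already suffices to *detect* failure. Only the cheaper task is repeated over all the guesses.

### 3.2 The Non-Elitist (1,λ)-ES

Now let each block be one generation with $\lambda=n$ offspring. The rule then adapts the number of offspring, which Greenwood and Zhu keep fixed. A descent ends when its next generation would exceed the budget. As in their paper, $v_t$ is recorded off-line.

**Theorem 2** *Under the respective hypotheses of Theorem 1, conclusions (a)–(c) hold for this (1,λ)-ES.*

*Proof.* In Lemma 1, all trials of block $i$ are made from $a_i\in S_{i-1}$, so (4) applies. If one falls in $S_i$, then $a_{i+1}\in S_i\subset S_{i-1}$ and there is no alarm. Both assertions of that lemma follow as before.

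In Lemma 2, all trials of block $I$ are made from $a_I$, which is within $10r_I$ of $x^*$. A trial in $S_I$ gives $a_{I+1}\in S_I$, and hence an alarm if $I<h$.

The remaining arguments use only these two lemmas, (2) and the counting of trials. □

## 4 Lower Bounds

In this section $E=[0,1)^N$ and $D=\sqrt N$. Dyadic cubes are half-open.

### 4.1 Arbitrary Algorithms

An algorithm may now choose each point of $E$ by any measurable randomized rule based on the earlier points and their exact values. We define $v_t$ and $\Delta_t$ from its first $t$ evaluations.

**Theorem 3** *Let $M\ge4$ be an integer and $\rho=N^{N/2}M$. There is a random function that almost surely satisfies (i)–(iv), is nondegenerate with sparsity $\rho$, and has the following property. For every algorithm and all positive integers $h\ge64(\log_2M)^2$ and $t\le Mh\log h/4096$,*

$$\text{Prob}\{\Delta_t<r_h\}\le2\exp(-h^{1/4}/100). \tag{7}$$

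*Consequently, for every algorithm there is a fixed function in this class on which, with probability one,*

$$\limsup_{t\to\infty}\frac{\log t}{t}\log\frac1{\Delta_t}\le\frac{3000\,N^{N/2}}{\rho}. \tag{8}$$

The function is built in stages, each of which may hide a better region. An algorithm that overlooks the region still makes progress, inside a copy of the remaining problem, and receives no sign of its error. It must therefore search nearly every stage with high confidence. A similar effect causes the logarithmic overhead in computing parity from noisy bits (Feige et al., 1994).

*Proof.* **The stages.** Put $C_i=[0,2^{-i})^N$ and $A_j=[2^{-j},2^{1-j})^N$. Independently for each $b\ge1$, draw $\omega_b=(\xi_b,J_b,Q_b,V_b)$ as follows.

- $\xi_b$ is a fair bit.
- $J_b$ is uniform on $\{1,\dots,b\}$, and $Q_b$ is a uniformly chosen dyadic cube of side $4^{-b}$ in $A_{J_b}$.
- $V_b$ is a uniformly chosen subset of $\{1,\dots,M2^b\}$ with $2^b$ elements.

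These three draws are independent. Cut every dyadic cube of side $4^{-b}$ into $M2^b$ congruent numbered slabs. If $\xi_b=1$, the *hidden set* $W_b$ is the union of $Q_b$ and all slabs in $A_{J_b}$ whose numbers lie in $V_b$. If $\xi_b=0$, let $W_b=\emptyset$.

Write $Q_b^i$ for the dyadic cube of side $2^{-i}$ containing $Q_b$. Define the *score*

$$\varphi_b(z)=\begin{cases}\max\{i\le2b\mid z\in C_i\},&z\notin W_b,\\ 2b+\max\{i\le2b\mid z\in Q_b^i\},&z\in W_b.\end{cases}$$

The *doors* of stage $b$ are $C_{2b}$ and, if $\xi_b=1$, also $Q_b$. The *true door* is $Q_b$ if $\xi_b=1$ and $C_{2b}$ otherwise. It is exactly the set where $\varphi_b$ is largest. Note that $C_{2b},A_1,\dots,A_b$ are disjoint.

A point $x$ enters stage 1 with $z_1=x$. If $z_b$ lies in a door, translate and rescale that door onto $E$; the point enters stage $b+1$ with the image $z_{b+1}$ of $z_b$. Otherwise it stops. Set

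$$f(x)=-\sum_b c_b\varphi_b(z_b),\qquad c_1=1,\quad c_{b+1}=\frac{c_b}{4b+6},$$

where the sum is over the stages entered. We have $0\le\varphi_b\le4b$ and $4(b+1)c_{b+1}<c_b-c_{b+1}$. All stages after $b$ together therefore contribute less than $c_b$ in absolute value.

**The ladder.** Let $T_b$ be the set of points passing through the first $b$ true doors, with $T_0=E$. It is a dyadic cube of side $2^{-b(b+1)}$. By induction and the tail bound just proved, each set $\{x\in T_{b-1}\mid\varphi_b(z_b)\ge j\}$ is a sublevel set, and $T_b$ is one of them.

For $1\le i\le2b$, define $S_{b(b-1)+i}\subset T_{b-1}$, in the coordinate $z_b$, to be

$$\begin{cases}\{\varphi_b\ge i\}=C_i,&\text{if }\xi_b=0\text{ or }i<J_b,\\ \{\varphi_b\ge2b+i\}=W_b\cap Q_b^i,&\text{otherwise.}\end{cases}$$

These sets are nested. Each $S_j$ lies in a cube of side $2^{-j}$ and fills at least a fraction $1/M$ of it. This proves (3).

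Almost surely $\xi_b=0$ infinitely often. The binary digits specified by the cubes $T_b$ then include infinitely many zeros in each coordinate, so the cubes have a common point. That point minimizes $f$, and $f-f^*<c_b$ on $T_b$. Thus ($i$)–($iv$) hold.

**Missing a hidden set.** Fix $n\le2^{b-1}$ points in $A_j$, and condition on $\xi_b=1$ and $J_b=j$. There are at least $2^b$ choices for $Q_b$, so it avoids the points with probability at least $1/2$. Independently, $V_b$ avoids their slab numbers with probability at least

$$\prod_{l=0}^{n-1}\left(1-\frac{2^b}{M2^b-l}\right)\ge(1-2/M)^n\ge e^{-4n/M}.$$

Hence

$$\text{Prob}\{W_b\text{ avoids the points}\mid\xi_b=1,J_b=j\}\ge\tfrac12e^{-4n/M}. \tag{9}$$

**The information available to the algorithm.** Let $B$ be the largest even integer with $B(B+1)\le h$. Then $B>\sqrt h-3\ge\sqrt h/2\ge4\log_2M$ and $\log B\ge\frac14\log h$. Since $B^2\log B\le256\cdot2^{B/4}$, we obtain

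$$t\le\frac{MB^2\log B}{256}\le2^{B/2}. \tag{10}$$

If no evaluated point lies in $T_B$, then $\{f\le v_t\}\supset T_B$ and $\Delta_t\ge r_h$. It therefore suffices to bound the probability of reaching $T_B$.

Condition on the random seed of the algorithm. Also condition on, and disclose, every $\omega_b$ except those with $B/2<b\le B$. Evaluate a point by following it through the stages. When $\omega_b$ is undisclosed and $z_b\in A_j$ for some $j\le b$, ask whether $z_b\in W_b$. If so, disclose $\omega_b$. If not, record a *miss* at $(b,j)$.

These answers determine the function value, because a point outside $A_1\cup\dots\cup A_b$ cannot lie in $W_b$. After a miss the point is in no door, so each evaluation causes at most one miss.

Each answer depends on a single $\omega_b$, and each question is determined by the earlier answers. The outcomes producing a given transcript of answers thus form a product set. The $\omega_b$ are therefore independent given the transcript.

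Let $U$ be the set of stages still undisclosed after $t$ evaluations. Let $n_{b,j}$ count the misses at $(b,j)$, and put $n_b=\sum_jn_{b,j}$, so that $\sum_bn_b\le t$. For $b\in U$, the transcript says only that $W_b$ avoids the missed points. By (10), $n_{b,j}\le2^{b-1}$. Bayes' formula, (9) and convexity give

$$\text{Prob}\{\xi_b=1\mid\text{transcript}\}\ge\frac1{4b}\sum_{j=1}^be^{-4n_{b,j}/M}\ge\frac14e^{-4n_b/(bM)}. \tag{11}$$

**Completion of the proof.** Evaluating a point of $T_B$ discloses every stage $b\le B$ with $\xi_b=1$. Reaching $T_B$ therefore requires $\xi_b=0$ for all $b\in U$.

The set $U$ contains every $b\in(B/2,B]$ with $\xi_b=0$. By Hoeffding's inequality, $\text{Prob}\{|U|<B/8\}\le e^{-B/16}$.

If $|U|\ge B/8$, then at least $B/16$ members of $U$ have $n_b\le16t/B$. For these, (10) shows that the right side of (11) is at least

$$\tfrac14e^{-128t/(MB^2)}\ge\tfrac14B^{-1/2}.$$

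By conditional independence, $T_B$ is reached with probability at most

$$e^{-B/16}+\left(1-\tfrac14B^{-1/2}\right)^{B/16}\le2e^{-\sqrt B/64}.$$

Since $B\ge\sqrt h/2$, this proves (7).

Finally, put $t_h=\lfloor Mh\log h/4096\rfloor$. By (7) and the Borel–Cantelli lemma, almost surely $\Delta_{t_h}\ge r_h$ for all large $h$. The sequence $\Delta_t$ is nonincreasing, $t_{h+1}/t_h\to1$, and $\log t_h/\log h\to1$. The upper limit in (8) is therefore at most $4096\log2/M<3000/M$. Fubini's theorem supplies a fixed $f$. □

For $Z\sim\mathcal N(0,I/N)$ we may take $\gamma=(N/(2\pi e))^{N/2}$. The constants in Theorem 1(c) and (8) then differ by a factor that is exponential in $N$ and independent of $\rho$.

### 4.2 Strategies without Self-Adaptation

A schedule of step sizes can be tuned to a known sparsity. We now show that no single schedule matches Theorem 1(c) for every sparsity.

**Theorem 4** *Consider a strictly elitist (1+1)-ES whose mutation vectors $\zeta_1,\zeta_2,\dots$ are independent and symmetric about zero, with distributions fixed in advance. For every $\eta>0$ there are a number $\rho$ and a function satisfying (i)–(iv), nondegenerate with sparsity $\rho$, on which with probability one*

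$$\liminf_{t\to\infty}\frac{\log t}{t}\log\frac1{\Delta_t}\le\frac\eta\rho.$$

*Proof.* For integers $L\ge4$ and $1\le a\le L$, put $M=2^{NL}$ and $d_j=a+jL$. Let $K_0=[0,2^{-a})^N$. Choose $K_{j+1}$ uniformly among the $M$ dyadic subcubes of $K_j$ of side $2^{-d_{j+1}}$, and set $f=-\sum_{j\ge0}2^{-j}\mathbf 1_{K_j}$. Almost surely the cubes have a common point, and ($i$)–($iv$) hold. Taking $S_i$ to be the first $K_j$ with $d_j\ge i$ gives sparsity $\rho=N^{N/2}M$.

Fix $t$ and define

$$n_i=\sum_{\tau\le t}\text{Prob}\{2^{-i-3}\le\|\zeta_\tau\|_\infty<2^{-i}\}.$$

These numbers do not depend on $f$, and $\sum_in_i\le3t$.

Condition on $K_0,\dots,K_j$ and on the parents up to the first one, $x$, in $K_j$. The cube $K_{j+1}$ is still uniform. At least half of its possible positions are at sup-norm distance at least $2^{-d_j-3}$ from $x$; call these *far*. If $K_{j+1}$ is far, the parent stays at $x$ until a trial hits it.

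For a far cube $K$, put $p_\tau(K)=\text{Prob}\{x+\zeta_\tau\in K\}$. The points $x\pm\zeta_\tau$ cannot both lie in $K$, so $p_\tau(K)\le1/2$ and $1-p_\tau(K)\ge e^{-2p_\tau(K)}$. The sum of $p_\tau(K)$ over far $K$ and $\tau\le t$ is at most $n_{d_j}$. Averaging over the far cubes and using convexity gives

$$\text{Prob}\{K_{j+1}\text{ not reached by }t\mid K_j\text{ reached by }t\}\ge\tfrac12e^{-4n_{d_j}/M}. \tag{12}$$

Put $\kappa=\eta/(2N^{N/2})$, $g=\lceil48/\kappa\rceil$ and $h_L=\kappa t/(2^{NL}\log t)$. The intervals $(h_L,2h_L]$ for $L=4,\dots,g+3$ are disjoint. On one of them the $n_i$ sum to at most $3t/g$. At least $h_L/2-1$ integers in that interval then satisfy

$$n_i\le\frac{6t}{gh_L}\le\frac{M\log t}{8}.$$

At least a fraction $1/L$ of them share a residue $a$ modulo $L$.

For this pair $(L,a)$ and large $t$, let $K$ be the first $K_j$ with $d_j>2h_L$. By (12), $K$ is reached by time $t$ with probability at most

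$$\left(1-\tfrac12t^{-1/2}\right)^{(h_L/2-1)/L},$$

which tends to zero. If $K$ is not reached, then $\Delta_t\ge2^{-2h_L-L}$.

There are finitely many pairs $(L,a)$, so one is selected for infinitely many $t$. For that pair, the last inequality holds infinitely often with probability one. The lower limit in the theorem is thus at most $2\kappa/M=\eta/\rho$. Fubini's theorem again supplies a fixed $f$. □

## 5 Benchmark Functions

We report no experiments, but we check our hypotheses on the test functions of Greenwood and Zhu. Let $x^*$ be a minimizer, $0<\alpha\le\beta$ and $p>0$. Suppose

$$f(x)-f^*\ge\alpha\|x-x^*\|^p\ \text{ on }E,\qquad f(x)-f^*\le\beta\|x-x^*\|^p\ \text{ on }G.$$

Here $G\subset E$ is measurable, and for some $\theta>0$ its intersection with each ball of radius $r\le D$ about $x^*$ has measure at least $\theta r^N$.

The set $S_i=\{f\le f^*+\alpha(r_i/2)^p\}$ has diameter at most $r_i$. It contains all points of $G$ within $(\alpha/\beta)^{1/p}r_i/2$ of $x^*$. Hence $f$ is nondegenerate with

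$$\rho=2^N(\beta/\alpha)^{N/p}/\theta.$$

Three of the test functions satisfy this criterion on their boxes with $G=E$ and $p=2$. The constants follow from $0\le1-\cos y\le y^2/2$ and $1-\prod_i\cos y_i\le\sum_i(1-\cos y_i)$.

| Function | $\alpha$ | $\beta$ |
|---|---|---|
| Sphere | $1$ | $1$ |
| Rastrigin | $1$ | $1+20\pi^2$ |
| Griewank | $1/4000$ | $1/4000+1/2$ |

The camel-back function has two global minimizers, so it has no infinite ladder. For such functions, drop (3) and assume only that a trial of size $\sigma_i$ from any point of $S_{i-1}$ hits $S_i$ with probability at least $s$. The probability bound in Lemma 1 remains valid. Survey sweeps do not stop at alarms, so the estimate of $H(\ell,k)$ in the proof of Theorem 1(b) still applies. It shows that $S_h$ is reached with the probability and within the time stated there, now with $u=s^{-1}\log(4h/\delta)$.

This assumption holds on a box, with $s$ independent of $i$, whenever $f-f^*$ lies between $\alpha$ and $\beta$ times the squared distance to the set of minimizers. To see this, take $S_i=\{f\le f^*+\alpha r_i^2\}$ for $i\ge1$. Then apply (2) to the part of $E$ within $\sqrt{\alpha/\beta}\,r_i$ of the minimizer nearest the parent. The camel-back function is of this type, since its Hessian is positive definite at both minimizers.

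## 6 Conclusion

The window-doubling rule converges to the global minimum under the conditions of Greenwood and Zhu, with no preset accuracy. In fixed dimension, its error on nondegenerate functions of sparsity $\rho$ is almost surely $\exp(-\Omega(t/(\rho\log t)))$. No algorithm improves this order in the worst case. No strictly elitist (1+1)-ES with a fixed schedule of independent symmetric mutations attains it for all $\rho$.

Two gaps remain. Our upper and lower constants differ exponentially in the dimension, and the finite-time bounds are not shown to match when $\rho$ grows faster than every power of $h$. Optimality here refers to the whole nondegenerate measurable class; on smooth strongly convex functions the classical 1/5-success rule has a faster guarantee.

## References

Akimoto, Y., Auger, A., Glasmachers, T. and Morinaga, D. (2022). Global linear convergence of evolution strategies on more than smooth strongly convex functions. *SIAM J. Optim.*, **32**:1402–1429.

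Auger, A. and Hansen, N. (2005). A restart CMA evolution strategy with increasing population size. *Proc. Congress on Evolutionary Computation*, 1769–1776.

Bartlett, P. L., Gabillon, V. and Valko, M. (2019). A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption. *Proc. Algorithmic Learning Theory*. arXiv:1810.00997.

Feige, U., Raghavan, P., Peleg, D. and Upfal, E. (1994). Computing with noisy information. *SIAM J. Comput.*, **23**:1001–1018.

Glasmachers, T. (2020). Global convergence of the (1+1) evolution strategy to a critical point. *Evol. Comput.*, **28**:27–53.

Greenwood, G. W. and Zhu, Q. J. (2001). Convergence in evolutionary programs with self-adaptation. *Evol. Comput.*, **9**:147–157.

He, X. (2026). On the convergence of the (1+1) evolution strategy with 1/5 success rule for smooth nonconvex optimization. arXiv:2612.24510.

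Lepskii, O. V. (1991). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, **35**:454–466.

Luby, M., Sinclair, A. and Zuckerman, D. (1993). Optimal speedup of Las Vegas algorithms. *Inform. Process. Lett.*, **47**:173–180.

Morinaga, D., Fukuchi, K., Sakuma, J. and Akimoto, Y. (2022). Convergence rate of the (1+1)-evolution strategy on locally strongly convex functions with Lipschitz continuous gradient. arXiv:2209.12467.

Munos, R. (2011). Optimistic optimization of a deterministic function without the knowledge of its smoothness. *Advances in Neural Information Processing Systems*, **24**.

Nekrutkin, V. V. and Tikhomirov, A. S. (1993). Speed of convergence as a function of given accuracy for random search methods. *Acta Appl. Math.*, **33**:89–108.

Rechenberg, I. (1973). *Evolutionsstrategie.* Frommann-Holzboog, Stuttgart.

Rudolph, G. (1999). Self-adaptation and global convergence: a counter-example. *Proc. Congress on Evolutionary Computation*, 646–651.

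Tikhomirov, A. S. (2011). Lower bounds on the convergence rate of the Markov symmetric random search. *Comput. Math. Math. Phys.*, **51**:1524–1538.

Zhigljavsky, A. and Žilinskas, A. (2008). *Stochastic Global Optimization.* Springer, New York.
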